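# The Price of Low Rank in the Semidefinite Relaxation of Homogeneous Rotating Bose–Einstein Condensates

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the quadratic semidefinite relaxation of the two-dimensional homogeneous rotating Bose–Einstein condensate, with magnetic periodic boundary conditions, under the constraint that the matrix variable has rank at most $r$. This is the ground state problem for $r$ components with equal interactions. In the lowest Landau level we find the sharp lower bound for every $r$ and all densities that attain it. For the full Gross–Pitaevskii energy with normalized coupling $g$, we prove that in large volume the rank constraint costs
$$\Big(1+O\Big(\frac{\log r}{r}\Big)\Big)\frac{6e^{-t}}{1/g+4/t},\qquad t=\frac{2\pi r}{\sqrt3},$$
as $r\to\infty$, uniformly in $g>0$. We also prove local crystallization at every coupling. For large $r$, near all but a small fraction of points, large-volume ground states are approximately periodic, up to a phase, under a triangular lattice. The proofs use the recent computer-assisted construction of sharp Gaussian minorants in the plane.

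**Keywords** Semidefinite Programming, Low-Rank Factorization, Bose–Einstein Condensates, Triangular Lattice, Crystallization

**MSC(2010)** 90C22, 90C26, 35Q55, 82D50

## 1 Introduction

This paper concerns the rank-constrained semidefinite program
$$\min_X\ \operatorname{tr}(a^*aX)+g\,\langle(\rho_X-1)^2\rangle\quad\text{s. t.}\quad X\succeq0,\quad \operatorname{tr}X=1,\quad \operatorname{rank}X\le r. \tag{1.1}$$
Here $a^*a$ is the kinetic energy of a rotating particle on a flat torus, $\rho_X$ is the diagonal of $X$, and $\langle\cdot\rangle$ is the spatial mean. For $r=1$, this is the ground state problem of a homogeneous rotating Bose–Einstein condensate (BEC). Without the rank constraint, it is the continuum form of the quadratic semidefinite programming (SDP) relaxation of Hu, Jiang, Liu and Wen [1], which also appears as a density matrix functional in [2].

In [1], the relaxation is solved by a low-rank factorization [3], and one of the rounding guarantees depends on the rank. It is therefore natural to ask how much is lost at rank $r$, and what the optimal factors look like. Gaussian rounding to rank $r$ loses about $g/r$. For a rotating condensate the optimal loss turns out to be far smaller.

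The same question is a crystallization problem, because (1.1) describes a condensate with $r$ components. Abrikosov's problem is the case $r=1$, restricted to the lowest Landau level (LLL) [4]. Sharp Gaussian minorants for the triangular lattice, conjectured in [5], were constructed in [6], and Abrikosov's problem has since been solved [7, 8]. Rigidity and crystallization for one component are treated in [8–10]. For several components, periodic candidates have been found by variational and numerical calculations [11–13]. In particular, the theta function texture that we use appears in [13]. We know of no earlier proof of its optimality for general $r$, inside or outside the LLL.

Our results fall into two groups. The first concerns the LLL. Let $\Lambda$ be the triangular lattice of covolume one, and put
$$\Theta(\alpha)=\sum_{\lambda\in\Lambda}e^{-\pi\alpha|\lambda|^2}.$$
We prove the sharp bound $\langle\rho_X^2\rangle\ge\Theta(r)$ on every torus and determine the equality cases (Theorem 3.3). The bound extends the Fourier duality method for $r=1$. The duality is due to Haldane [14] in the Landau level setting, and for mixed states it is a quantum MacWilliams identity [15, 16]. The optimal matrices correspond to the hexagonal codes of [17].

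The second group is the main contribution. It concerns the full energy, with no restriction on $g$. Up to a relative error $O(r^{-1}\log r)$, the optimal value of (1.1) is at least
$$W_r(g):=\frac{6e^{-t}}{1/g+4/t},\qquad t:=\frac{2\pi r}{\sqrt3},\tag{1.2}$$
on every torus. This is sharp on commensurate tori and in the large-volume limit, where the value of the relaxation tends to zero (Theorem 4.4). Thus, for $g\ge1$ and in large volume, additive accuracy $\epsilon$ requires exactly rank $(\sqrt3/2\pi+o(1))\log(1/\epsilon)$.

We then show that, for large $r$, states of energy at most $(1+1/r)W_r(g)$ are locally almost periodic under a triangular lattice (Theorem 4.7). The constants depend neither on the coupling nor on the volume. The small parameter is $1/r$, so the results cover strong coupling, where the LLL approximation gives the wrong energy.

**Notations.** We identify $\mathbb R^2$ with $\mathbb C$ and write
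$$y\wedge x=\operatorname{Im}(\bar yx),\qquad e_y(x)=e^{2\pi i\,y\wedge x},\qquad \omega=e^{i\pi/3}.$$
The transform $\hat h(w)=\int h\,\overline{e_w}$ is the usual Fourier transform when $h$ is radial. The lattice $\Lambda_r=\sqrt r\Lambda$ has six shortest nonzero vectors, of length $R=\sqrt{t/\pi}$. We put $u(y)=\pi|y|^2-t$.

Norms and inner products on a torus use the mean $\langle\cdot\rangle$. An unmarked norm is the $L^2$ norm, and inner products are antilinear in the first argument. Positive constants $c,C$ are absolute, and $C_k$ depends only on $k$. We use the standard fact that a Fourier multiplier $h$ has norm on $L^\infty$ at most
$$\|\hat h\|_{L^1(\mathbb R^2)}\le C\|h\|_{H^2(\mathbb R^2)}.\tag{1.3}$$

Section 2 sets up the problem. Section 3 solves it in the LLL, and Section 4 treats the full energy.

## 2 The Homogeneous BEC Problem

### 2.1 The Rank-Constrained Relaxation

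When the trap balances the centrifugal force, the BEC energy density is
$$\tfrac12|(-i\nabla-\Omega x^\perp)\psi|^2+\tfrac\beta2|\psi|^4.$$
We choose units with $\Omega=\pi$ and mean density one. Define
$$D=\pi^{-1/2}\partial_{\bar x},\qquad a=D+\tfrac{\sqrt\pi}2x,\qquad a^*=-\pi^{-1/2}\partial_x+\tfrac{\sqrt\pi}2\bar x .$$
Then $(-i\nabla-\pi x^\perp)^2=4\pi a^*a+2\pi$, and
$$a(v\psi)=(Dv)\psi+v\,a\psi,\qquad D(\bar\phi\psi)=\bar\phi\,a\psi-\overline{a^*\phi}\,\psi,\qquad De_y=-\sqrt\pi\,y\,e_y.\tag{2.1}$$
The magnetic translations $(M_y\psi)(x)=e^{i\pi y\wedge x}\psi(x-y)$ commute with $a$ and $a^*$, and
$$M_yM_{y'}=e^{i\pi y\wedge y'}M_{y+y'}.$$

A *torus* is specified by a lattice $\Gamma$ of integer covolume $N$ and unimodular numbers $\varepsilon(v)$, $v\in\Gamma$, such that
$$\varepsilon(v)\varepsilon(v')=e^{i\pi v\wedge v'}\varepsilon(v+v').\tag{2.2}$$
Let $\mathcal H$ be the space of locally square integrable functions with $M_v\psi=\varepsilon(v)\psi$ for $v\in\Gamma$.

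A feasible point of (1.1) factors as $X=\sum_{j\le r}\psi_j\psi_j^*$, where $\Psi=(\psi_1,\dots,\psi_r)\in\mathcal H^r$ and $\|\Psi\|=1$. Its density is $\rho=|\Psi|^2$, and its objective value is
$$\mathcal E_g(\Psi)=K+g\sigma^2,\qquad K=\|a\Psi\|^2,\qquad\sigma=\|\rho-1\|.$$
The physical energy per unit area is $\pi+\beta/2+2\pi\mathcal E_g$, with $g=\beta/4\pi$. We allow $g=\infty$, which means minimizing $K$ subject to $\rho\equiv1$. The optimal value of (1.1) is denoted by $E_r(\Gamma,g)$, and that of the relaxation by $E_\infty(\Gamma,g)$.

### 2.2 The Lowest Landau Level

We recall some standard facts. On $\mathcal H$, the operator $a^*a$ has spectrum $\{0,1,2,\dots\}$, and $\mathcal L=\ker a$ has dimension $N$. The orthogonal projection $P$ onto $\mathcal L$ is integration over $\mathbb R^2$ against the kernel
$$P(x,x')=e^{-\pi|x-x'|^2/2+i\pi x'\wedge x}.$$
In particular, $\|\Psi-P\Psi\|\le\|a\Psi\|$.

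A bounded solution of $a\psi=0$ on the plane is an entire function times $e^{-\pi|x|^2/2}$. Bargmann's reproducing formula gives, for such $\psi$,
$$P(e_y\psi)=e^{-\pi|y|^2/2}M_y\psi\qquad(y\in\mathbb R^2).\tag{2.3}$$

Let $\Gamma^\circ=\{y:y\wedge\Gamma\subset\mathbb Z\}=\Gamma/N$. Sums over $y$ or $w$ run over $\Gamma^\circ$ unless stated otherwise. For $\Phi\in\mathcal L^r$ with $\|\Phi\|=1$, we write
$$n=|\Phi|^2,\qquad A(y)=\langle\Phi,M_y\Phi\rangle,\qquad S(y)=|A(y)|^2\qquad(y\in\Gamma^\circ).$$
For any $p\in\mathbb R^2$, formula (2.3) gives the Fourier expansion
$$F_p(x):=\overline{\Phi(x)}\cdot M_p\Phi(x)=\sum_yA(y)\,e^{-\pi|y-p|^2/2}\,\overline{e_{y-p}(x-p/2)}.\tag{2.4}$$
Since $F_0=n$, we have
$$\|F_p\|^2=\sum_yS(y)e^{-\pi|y-p|^2},\qquad \langle n^2\rangle=\sum_yS(y)e^{-\pi|y|^2}.\tag{2.5}$$

Conjugation by $M_w$ multiplies $M_y$ by $e_w(y)$. Hence $M_y$ has trace zero on $\mathcal L$ for $y\in\Gamma^\circ\setminus\Gamma$. It follows that the $N^2$ operators $M_y$, $y\in\Gamma^\circ/\Gamma$, form an orthogonal basis of the operators on $\mathcal L$.

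Our model state is obtained by taking $\Gamma=\Lambda_r$, so that $N=r$. Let $\Phi_r$ be an orthonormal basis of $\mathcal L$ divided by $\sqrt r$. Then $X=I/r$, the function $S$ is the indicator of $\Lambda_r$, and
$$\rho_r:=|\Phi_r|^2=\sum_{\lambda\in\Lambda_r}\overline{\varepsilon(\lambda)}\,e^{-\pi|\lambda|^2/2}e_\lambda,\qquad\langle\rho_r^2\rangle=\Theta(r).\tag{2.6}$$
Two solutions of (2.2) differ by a character, so changing $\varepsilon$ only translates $\rho_r$. We call a torus *commensurate* if $\Gamma$ lies in a rotated copy of $\Lambda_r$. On such a torus, a rotated magnetic translate of $\Phi_r$ belongs to $\mathcal L^r$.

## 3 The Optimal Value in the Lowest Landau Level

### 3.1 A Family of Lower Bounds

The external input is the following result.

**Proposition 3.1** ([6]). *For every $\alpha>0$ there is a real radial Schwartz function $f_\alpha$ on $\mathbb R^2$ such that*
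$$f_\alpha(x)\le e^{-\pi\alpha|x|^2},\qquad\hat f_\alpha\ge0,\qquad 1+\hat f_\alpha(0)-f_\alpha(0)=\Theta(\alpha).$$

By [18, Lemma 4.2], the first inequality can be taken strict for $0<|x|<(4/3)^{1/4}$, the minimal distance of $\Lambda$. We use this addition only for the equality cases in Theorem 3.3.

**Lemma 3.2.** *Let $\Phi\in\mathcal L^r$ with $\|\Phi\|=1$, and let $X=\sum_j\phi_j\phi_j^*$. Put $B(w)=\operatorname{tr}(XM_wXM_w^*)\ge0$. For every Schwartz function $h$,*
$$\sum_yh(y)S(y)=\sum_w\hat h(w)B(w).\tag{3.1}$$
*For every $\alpha>0$,*
$$\sum_yS(y)e^{-\pi\alpha|y|^2}\ \ge\ \Theta\big(\alpha/\operatorname{tr}X^2\big)\ \ge\ \Theta(\alpha r).\tag{3.2}$$
*In particular,*
$$\sum_{y\ne0}S(y)e^{-\alpha u(y)}\ge6.\tag{3.3}$$

*Proof.* Expanding $X$ in the basis $M_y$ gives
$$B(w)=\frac1N\sum_{y\in\Gamma^\circ/\Gamma}S(y)e_w(y).$$
Poisson summation gives $\sum_w\hat h(w)e_w(y)=N\sum_{v\in\Gamma}h(y+v)$. Since $S$ is $\Gamma$-periodic, (3.1) follows.

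Put $q=1/\operatorname{tr}X^2\le r$ and $h(y)=f_{\alpha q}(y/\sqrt q)$. By (3.1),
$$\sum_yS(y)e^{-\pi\alpha|y|^2}=\sum_y\big(e^{-\pi\alpha|y|^2}-h(y)\big)S(y)+\sum_w\hat h(w)B(w).\tag{3.4}$$
Every term on the right is nonnegative. We have $S(0)=1$, $B(0)=1/q$ and $\hat h(0)=q\hat f_{\alpha q}(0)$, so the two terms at the origin sum to $\Theta(\alpha q)$. As $\Theta$ is decreasing, (3.2) follows. Finally, $\Theta(\alpha r)\ge1+6e^{-\alpha t}$ gives (3.3). □

### 3.2 The Minimizers

**Theorem 3.3.** *For every $r\ge1$, every torus, and every $\Phi\in\mathcal L^r$ with $\|\Phi\|=1$,*
$$\langle|\Phi|^4\rangle\ge\Theta(r).$$
*Equality holds if and only if $|\Phi|^2$ is a rotated translate of $\rho_r$. It is attained on every commensurate torus.*

*Proof.* By (2.5), (2.6) and (3.2), only the necessity of the equality condition remains.

Assume equality. Then $q=r$. By (3.4) and the strictness stated after Proposition 3.1, $S(y)=0$ for $0<|y|<R$. Letting $\alpha\to\infty$ in (3.3) gives $\sum_{|y|=R}S(y)\ge6$.

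Let $I$ be a half-open arc of angle $\pi/3$ on the circle $|y|=R$. Distinct points of $I$ are at distance less than $R$, so the vectors $M_y\Phi$, $y\in I\cap\Gamma^\circ$, are orthonormal. Bessel's inequality gives $\sum_{y\in I}S(y)\le1$. Six rotated copies of $I$ partition the circle. Equality therefore holds for every such arc, and
$$\Phi=\sum_{y\in I}\overline{A(y)}M_y\Phi .$$

Choose $y$ on the circle with $A(y)\ne0$, and compare the arcs $[y,\omega y)$ and $(y,\omega y]$. We obtain $\omega y\in\Gamma^\circ$, $S(\omega y)=S(y)$, and
$$\overline{A(y)}M_y\Phi=\overline{A(\omega y)}M_{\omega y}\Phi .$$
Thus $S(\omega y-y)=1$. Since $\omega y-y=\omega^2y$, and the same comparison gives $S(\omega^2y)=S(\omega y)$, we have $S(y)=S(\omega y)=1$.

Consequently $M_\lambda\Phi=A(\lambda)\Phi$ for all $\lambda$ in $\Lambda'=\mathbb Zy+\mathbb Z\omega y$, which is a rotated copy of $\Lambda_r$. Hence $S$ is $\Lambda'$-periodic. Every point is within $R/\sqrt3$ of $\Lambda'$, so $S$ vanishes off $\Lambda'$. On $\Lambda'$, the function $A$ satisfies (2.2). Comparing (2.4) at $p=0$ with (2.6) completes the proof. □

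The first values are $\Theta(1)\approx1.159595$, $\Theta(2)\approx1.004239$ and $\Theta(3)\approx1.000113$. The theorem also covers some unequal interactions, including the whole range $0\le\gamma\le1$ below for three or four components.

**Corollary 3.4.** *For $0\le\gamma\le1$ and $\Phi$ as in Theorem 3.3,*
$$\sum_i\langle|\phi_i|^4\rangle+\gamma\sum_{i\ne j}\langle|\phi_i|^2|\phi_j|^2\rangle\ \ge\ (1-\gamma)\frac{\Theta(1)}r+\gamma\,\Theta(r).$$
*If $r=p^2+pq+q^2$ with integers $p,q$, equality is attained on commensurate tori by $r$ translates of the triangular vortex lattice.*

*Proof.* The left side equals $(1-\gamma)\sum_i\langle|\phi_i|^4\rangle+\gamma\langle|\Phi|^4\rangle$. Apply Theorem 3.3 to each term, and use $\sum_i\|\phi_i\|^4\ge1/r$.

If $r=|p+q\omega|^2$, then $\Lambda_r$ has index $r$ in a rotated copy $\Lambda'$ of $\Lambda$. Let $\phi$ be a unit vector in the one-dimensional LLL of $\Lambda'$. The $r$ functions $M_w\phi$, $w\in\Lambda_r^\circ/\Lambda'$, lie in the LLL of $\Lambda_r$. They are orthogonal, because they have distinct joint eigenvalues for the operators $M_\lambda$, $\lambda\in\Lambda'$. Divided by $\sqrt r$, they give equality in both terms. □

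## 4 The Full BEC Problem

### 4.1 Reduction to a Bounded State

We first attach an LLL state to any state of low energy. Put $\eta=K+\sigma^2$.

**Lemma 4.1.** *There is an absolute $\eta_0>0$ with the following property. If $\Psi\in\mathcal H^r$, $\|\Psi\|=1$ and $\eta\le\eta_0$, then there is $\Phi\in\mathcal L^r$ with $\|\Phi\|=1$ such that*
$$\|\Psi-\Phi\|^2+\|n-1\|^2\le C\eta,\qquad\|(a^*)^j\Phi\|_\infty+\|\Delta^jn\|_\infty\le C\quad(0\le j\le5).$$

*Proof.* Put $\Psi'=\Psi\,1_{\{\rho\le2\}}$ and $\Phi'=P\Psi'$. The kernel of $(a^*)^jP$ has modulus $\pi^{j/2}|x-x'|^je^{-\pi|x-x'|^2/2}$. Likewise, each $x$-derivative of $\overline{P(x,x')}P(x,x'')$ is bounded by a polynomial in $|x-x'|$ and $|x-x''|$ times the two Gaussians. Since $|\Psi'|\le\sqrt2$, the supremum bounds hold for $\Phi'$, independently of $r$ and $\Gamma$.

Where $\rho>2$ we have $\rho\le2(\rho-1)^2$. Hence $\|\Psi-\Psi'\|^2\le2\sigma^2$, and
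$$\|\Psi-\Phi'\|^2=\|\Psi-P\Psi\|^2+\|P(\Psi-\Psi')\|^2\le K+2\sigma^2 .$$
Also $\big||\Psi'|^2-1\big|\le|\rho-1|$ everywhere. As $\Phi'$ and $\Psi'$ are bounded,
$$\big||\Phi'|^2-1\big|\le C|\Phi'-\Psi'|+|\rho-1|.$$
This proves the $L^2$ bounds for $\Phi'$. Finally, $\|\Phi'\|=1+O(\sqrt\eta)$, so we may take $\Phi=\Phi'/\|\Phi'\|$. □

By Theorem 3.3, $\|n-1\|^2\ge6e^{-t}$. Therefore every normalized $\Psi$ satisfies
$$K+\sigma^2\ge ce^{-t}.\tag{4.1}$$

This bound loses a factor of order $t$ at strong coupling. Higher Landau levels can cancel a slowly varying density fluctuation at little cost. We must therefore show that the unavoidable fluctuation has high frequency.

Write $\tau=\pi|y|^2/t=1+u/t$. For large $r$, fix a smooth radial function $\theta(y)$ with first and second derivatives bounded by $C$ such that
$$0\le\theta\le\min(1,\tau),\qquad\theta=0\ \text{ for }\tau\le\tfrac14,\qquad\theta\ge\min(1,\tau)-\tfrac1t\ \text{ for }\tau\ge\tfrac12 .$$
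To construct it, round the corner of $\min(1,\tau)$ on the scale $1/t$, and cut off between $\tau=1/4$ and $\tau=1/2$.

**Lemma 4.2.** *Let $r$ be sufficiently large. Suppose that $\Phi\in\mathcal L^r$, $\|\Phi\|=1$, and*
$$\sum_{y\ne0}Se^{-u}\le t^2.\tag{4.2}$$
*Then the sum of $S$ over any disc of radius $R$ is at most $C$, and*
$$\sum_{u\ge0}Se^{-u/4}\le C,\qquad\sum_y\theta Se^{-u}\ge6-C\frac{\log t}t.\tag{4.3}$$

*Proof.* Fix a smooth $h\ge0$, supported in $|y|<1/2$, with $\hat h\ge0$ and $h\ge1$ on $|y|\le1/8$. Translation does not change the modulus of a Fourier transform. By (3.1), $B\ge0$ and (4.2), for every $p$,
$$\sum_yS(y)h\Big(\frac{y-p}R\Big)\le\sum_yS(y)h\Big(\frac yR\Big)\le C\big(1+t^2e^{-3t/4}\big)\le C.$$
This gives the bound on discs. Summing over the annuli $jR\le|y|<(j+1)R$ gives the first part of (4.3).

Now use (3.3) with $\alpha=1-6(\log t)/t$, and split the sum into three ranges.

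- The terms with $u<-t/2$ total at most $t^2e^{-(1-\alpha)t/2}=1/t$, by (4.2).
- For $-t/2\le u\le0$, we have $e^{-\alpha u}\le e^{2u/t}e^{-u}\le\tau e^{-u}$.
- For $u\ge0$, we have $e^{-\alpha u}\le e^{-u}+(1-\alpha)ue^{-\alpha u}\le e^{-u}+4(1-\alpha)e^{-u/4}$.

It follows that
$$6\le C\frac{\log t}t+\sum_{\tau\ge1/2}\min(1,\tau)Se^{-u}.$$
In this range $\theta\ge(1-2/t)\min(1,\tau)$, which proves the lemma. □

### 4.2 The Optimal Value at Every Coupling

By the Cauchy–Schwarz inequality,
$$\big(\sigma+2\sqrt{K/t}\big)^2\le(1/g+4/t)\,\mathcal E_g(\Psi)=6e^{-t}\,\frac{\mathcal E_g(\Psi)}{W_r(g)}.\tag{4.4}$$
We consider states with
$$\|\Psi\|=1,\qquad\mathcal E_g(\Psi)\le(1+1/r)W_r(g).\tag{4.5}$$
For these, (4.4) gives $\eta\le Cte^{-t}$. If $r$ is large, Lemma 4.1 applies, and the resulting $\Phi$ satisfies (4.2) by (2.5).

**Lemma 4.3.** *If $r$ is sufficiently large and (4.5) holds, then*
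$$\sum_y\theta Se^{-u}\le6\,\frac{\mathcal E_g(\Psi)}{W_r(g)}+\frac Ct.$$

*Proof.* Write $n=\sum_yn_ye_y$, and define
$$v_j=\sum_{y\ne0}\theta(y)(-\sqrt\pi y)^{-j}n_ye_y\quad(0\le j\le3),\qquad Q=\langle v_0n\rangle=e^{-t}\sum_y\theta Se^{-u}.$$
Then $v_0$ is real and has mean zero, and $Dv_{j+1}=v_j$. Lemma 4.2 gives $Q\ge e^{-t}$. The properties of $\theta$ give
$$\|v_0\|^2\le Q,\qquad\|v_1\|^2\le Q/t,\qquad\|v_j\|^2\le CQ/t^j.$$
The functions $v_0$ and $v_1$ are obtained from the bounded function $\Delta^5n$ by multipliers of $H^2$ norm $O(R^{-9})$. By (1.3),
$$\|v_0\|_\infty+\|v_1\|_\infty\le Ct^{-4}.$$
Moreover, (4.2) and (4.3) give
$$\|n-1\|^2+\|Dn\|^2=e^{-t}\sum_{y\neq0}(1+t+u)Se^{-u}\le Ct^3Q .$$

Let $\Xi=\Psi-\Phi$, so that $a\Xi=a\Psi$. Put $Z_j=\overline{(a^*)^j\Phi}\cdot\Xi$. Since $\rho=n+2\operatorname{Re}Z_0+|\Xi|^2$,
$$Q=\langle v_0(\rho-1)\rangle-2\operatorname{Re}\langle v_0Z_0\rangle-\langle v_0|\Xi|^2\rangle.\tag{4.6}$$
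By (2.1), $DZ_j=\overline{(a^*)^j\Phi}\cdot a\Psi-Z_{j+1}$. Three integrations by parts yield
$$\langle v_0Z_0\rangle=-\langle V,a\Psi\rangle-\langle v_3DZ_2\rangle,\qquad V=\bar v_1\Phi+\bar v_2\,a^*\Phi .$$
Lemma 4.1 gives $\|DZ_2\|\le C\sqrt\eta$. Also $\overline{a^*\Phi}\cdot\Phi=-Dn$ by (2.1), so
$$\|V\|^2\le\|v_1\|^2+\|v_1\|_\infty\big(\|v_1\|\|n-1\|+2\|v_2\|\|Dn\|\big)+C\|v_2\|^2\le\frac Qt\Big(1+\frac Ct\Big).$$
Substituting in (4.6), we obtain
$$Q\le\sqrt Q\,\Big(\sigma+2(1+C/t)\sqrt{K/t}+Ct^{-3/2}\sqrt\eta\Big)+Ct^{-4}\eta .$$
Divide by $\sqrt Q\ge e^{-t/2}$ and use $\eta\le Cte^{-t}$. This gives
$$\sqrt Q\le\sigma+2\sqrt{K/t}+Ce^{-t/2}/t.$$
Squaring and using (4.4) and (4.5) completes the proof. □

Let $\ell(\Gamma)$ be the length of a shortest nonzero vector of $\Gamma$.

**Theorem 4.4.** *Let $r\ge2$ and $0<g\le\infty$.*

*(i) On every torus,*
$$E_r(\Gamma,g)\ge\max\Big\{c,\ 1-C\frac{\log r}r\Big\}\,W_r(g).$$

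*(ii) On every commensurate torus,*
$$E_r(\Gamma,g)\le(1+Ce^{-t/2})\,W_r(g).$$
*For fixed $r$ and $g<\infty$, the same bound holds for $\limsup E_r(\Gamma,g)$ along any sequence of tori with $\ell(\Gamma)\to\infty$.*

*(iii) As $\ell(\Gamma)\to\infty$, we have $E_\infty(\Gamma,g)\to0$ uniformly in $g$.*

*Proof.* (i) Let $r$ be large. A normalized state that violates (4.5) already satisfies the bound. For the other states, combine Lemmas 4.2 and 4.3. For bounded $r$, inequality (4.1) gives
$$\mathcal E_g\ge c\min(1,g)e^{-t}\ge cW_r(g)/t,$$
which suffices after adjusting the constants.

(ii) By (2.6), $\|\rho_r-1\|_\infty\le\Theta(r/2)-1\le\min\{0.16,Ce^{-t/2}\}$. For $0\le\xi\le1$, set
$$\rho=\xi+(1-\xi)\rho_r,\qquad\Psi=(\rho/\rho_r)^{1/2}\,\Phi_r .$$
Then $\|\Psi\|=1$. Using (2.1) and (2.6),
$$\sigma^2=(1-\xi)^2(\Theta(r)-1)\le(1-\xi)^2\,6e^{-t}(1+Ce^{-t/2}),$$
$$K=\frac{\xi^2}4\Big\langle\frac{|D\rho_r|^2}{\rho_r^2\,\rho}\Big\rangle\le\frac{\xi^2t}4\,6e^{-t}(1+Ce^{-t/2}).$$
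The choice $\xi=(4/t)/(1/g+4/t)$ proves the first assertion.

On a general torus, multiply this $\Psi$ by a $1$-Lipschitz cutoff which vanishes outside the Voronoi cell of $\Gamma$ and equals one on the points of the cell at distance at least one from its boundary. Extend by the boundary condition, and normalize. The boundary layer occupies a fraction $O(1/\ell(\Gamma))$ of the cell, and $|\Psi|$ and $|a\Psi|$ are bounded and periodic. For $g<\infty$, the energy therefore converges to that of $\Psi$.

(iii) The matrix $X=P/N$ has density $\sum_{v\in\Gamma}\overline{\varepsilon(v)}e^{-\pi|v|^2/2}e_v$, which tends to $1$ in $C^1$. Divide its factor $\Phi$ by $|\Phi|$. The resulting state has $\sigma=0$ and $K\to0$. □

### 4.3 Crystallization at Every Coupling

We now make the Bessel argument of Theorem 3.3 stable and local. Throughout this subsection, $\Psi$ satisfies (4.5) and $\Phi$ is given by Lemma 4.1. In the two lemmas, $r$ is sufficiently large. Put
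$$L=10\log t,\qquad\kappa=4L/t.$$

**Lemma 4.5.** *Let $c_y$ be coefficients supported in $|y-p|\le1$. Then*
$$\sum_yc_yM_y\Phi=P(b\,M_p\Phi),\qquad b(x)=\sum_yc_y\,e^{\pi|y-p|^2/2}\,e_{y-p}(x-p/2).\tag{4.7}$$
*In particular, $\|\sum_yc_yM_y\Phi\|\le C\|c\|_{\ell^2}$. For coefficients supported in $|y|\le2R$, the bound holds with $CR$ in place of $C$.*

*Proof.* Identity (4.7) follows from (2.3) and the composition law for magnetic translations. The first bound follows from Parseval's identity and $\|\Phi\|_\infty\le C$. For the second, split the support into $O(R^2)$ pieces and use the Cauchy–Schwarz inequality. □

Call a smooth function $0\le H\le1$ *admissible* if its first and second derivatives are $O(t)$ and it is supported in a sector of the annulus $|u|\le2L$ of angle at most $\pi/3-\kappa$. For any bounded, compactly supported $H$, write
$$U_H=\sum_yH(y)\overline{A(y)}M_y.$$

**Lemma 4.6.** *If $H$ is admissible, then*
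$$\|\Phi-U_H\Phi\|^2\le1-\sum_yHS+C/t.$$

*Proof.* We have $\langle\Phi,U_H\Phi\rangle=\sum HS$, and the diagonal terms of $\|U_H\Phi\|^2$ sum to $\sum H^2S\le\sum HS$. It remains to bound the off-diagonal terms.

For $y,y'$ in the support of $H$,
$$\pi|y'-y|^2\le1+(t+2L)\big(2-2\cos(\pi/3-\kappa)\big)\le1+(t+2L)(1-\kappa)\le t-L.$$
So every nonzero difference $w=y'-y$ lies in $\mathcal C=\{w\ne0:u(w)\le-L\}$. By (4.2), $\sum_{\mathcal C}S\le t^{-8}$.

If $M_y^*M_{y'}=\zeta M_w$, then $M_{y'}M_w^*=\zeta M_y$. Hence the off-diagonal sum equals
$$\sum_{y'}\sum_{w\in\mathcal C}H(y'-w)\,H(y')\overline{A(y')}\,A(w)\,\langle M_{-y'}\Phi,M_{-w}\Phi\rangle .$$
Fourier inversion of $H(y'-w)$ separates the variables $y'$ and $w$. By Lemma 4.5, the modulus of the sum is at most
$$CR^2\,\|\hat H\|_{L^1}\Big(\sum H^2S\Big)^{1/2}\Big(\sum_{\mathcal C}S\Big)^{1/2}.$$
The annulus has area $4L$, so $\|\hat H\|_{L^1}\le Ct\sqrt L$ by (1.3). Also $\sum H^2S\le C$ by Lemma 4.2. The off-diagonal sum is therefore $O(t^{-2}\sqrt L)$. □

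To state the result, define
$$d_\Psi(x,x')=\min_{|\zeta|=1}|\Psi(x)-\zeta\Psi(x')|,$$
$$\delta_{k,\Psi}(x)=\inf_{|p|=R}\ \frac1{\pi(kR)^2}\int_{|z|\le kR}\ \sum_{i=0}^5d_\Psi(x+z,\,x+z+\omega^ip)\,dz .$$
Thus $\delta_{k,\Psi}(x)$ is small when a single rotated copy of $\Lambda_r$ acts as an approximate period lattice, up to a phase, on a disc of radius $k$ lattice spacings around $x$.

**Theorem 4.7.** *Let $k\ge1$, $r\ge2$ and $0<g\le\infty$. On every torus, every $\Psi\in\mathcal H^r$ with $\|\Psi\|=1$ and $\mathcal E_g(\Psi)\le(1+1/r)W_r(g)$ satisfies*
$$\langle\delta_{k,\Psi}\rangle\le C_k\,r^{-1/14}.$$
*For $r$ above an absolute constant, the hypothesis holds for all ground states on commensurate tori. If $g<\infty$, it also holds for all ground states on any torus with $\ell(\Gamma)$ sufficiently large in terms of $r$ and $g$.*

*Proof.* The last two assertions follow from Theorem 4.4(ii). We always have $\langle\delta_{k,\Psi}\rangle\le C$, so we may assume that $r$ is large. The triangle inequality gives
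$$\langle\delta_{k,\Psi}\rangle\le\langle\delta_{k,\Phi}\rangle+C\|\Psi-\Phi\|,$$
and the last term is exponentially small. It therefore suffices to treat $d=d_\Phi$ and $\delta=\delta_{k,\Phi}$. Both are bounded by $C$.

Put $J=\lceil Rt^{1/7}\rceil$ and $s=R/J$. Then $s$ is of order $t^{-1/7}$, and $\kappa J\le Cs^2$.

*Step 1: the mass near the circle $|y|=R$.* Let $0\le\chi\le1$ be a fixed smooth function of $u/L$, equal to one for $|u|\le L$ and zero for $|u|\ge2L$. Put $m=\sum\chi S\le C$. On the support of $\chi$ we have $\theta\ge1-C\kappa$, so Lemma 4.3 gives
$$\sum\chi Se^{-u}\le6+C\kappa .$$
Apply (3.3) with $\alpha=1/2$. By (4.2) and (4.3), the terms with $|u|>L$ contribute at most $C/t$. Hence $\sum\chi Se^{-u/2}\ge6-C/t$, and
$$0\le\sum\chi S\,(e^{-u/2}-1)^2\le m-6+C\kappa.\tag{4.8}$$

*Step 2: comparison of adjacent sectors.* Define
$$\vartheta_j=\vartheta_0+\frac{j\pi}{3J},\qquad p_j=Re^{i\vartheta_j},$$
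with indices modulo $6J$. Thus $p_{j+J}=\omega p_j$. Let $\nu_j$ be the sum of $\chi S$ over points whose argument is within $2\kappa$ of $\vartheta_j$. By averaging over $\vartheta_0$, we can arrange that $\sum_j\nu_j\le C\kappa J$.

To an angular interval we associate $\chi$ times a smooth angular cutoff. The cutoff vanishes outside the interval and within $\kappa$ of its endpoints, and equals one on the points of the interval at distance at least $2\kappa$ from the endpoints. Let $\chi_j$ and $H_j$ be the functions associated with $[\vartheta_j,\vartheta_{j+1}]$ and $[\vartheta_j,\vartheta_{j+J}]$, respectively. They can be chosen admissible.

Since $\sum_j\sum_yH_jS\ge Jm-2\sum_j\nu_j$, Lemma 4.6 gives
$$0\le\sum_j\|\Phi-U_{H_j}\Phi\|^2\le J(6-m)+C\kappa J.\tag{4.9}$$
Together, (4.8) and (4.9) imply
$$|m-6|\le C\kappa,\qquad\sum\chi S\min(u^2,1)\le C\kappa,\qquad\sum_j\|\Phi-U_{H_j}\Phi\|^2\le Cs^2.\tag{4.10}$$

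Call a family $(f_j)$ *negligible* if $\sum_j\|f_j\|^2\le C_ks^2$. This property is preserved by shifts of the index, by translations depending on $j$, and by multiplication by uniformly bounded functions.

The function $H_j-H_{j+1}-\chi_j+\chi_{j+J}$ is bounded by $C\chi$. It is supported within angle $2\kappa$ of the four directions $\vartheta_j,\vartheta_{j+1},\vartheta_{j+J},\vartheta_{j+J+1}$, hence in four unit discs. By Lemma 4.5, the bound on $\sum\nu_j$, and (4.10),
$$U_{\chi_j}\Phi-U_{\chi_{j+J}}\Phi\quad\text{is negligible.}\tag{4.11}$$

*Step 3: local amplitudes.* Let $b_j$ be the function in (4.7) for $c=\chi_j\bar A$ and $p=p_j$. The support of $\chi_j$ lies within $Cs$ of $p_j$. By Parseval's identity,
$$\sum_j\|b_j\|^2\le C,\qquad\|b_j(\cdot+z)-b_j\|\le Cs|z|\,\|b_j\|.\tag{4.12}$$
By (2.4), $b_j$ is obtained from the bounded function $\overline{F_{p_j}}$ by the multiplier $\chi_j(y)e^{\pi|y-p_j|^2}$. So (1.3) gives $\|b_j\|_\infty\le Ct^2$.

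Since $P$ reproduces $M_{p_j}\Phi$,
$$(U_{\chi_j}\Phi-b_jM_{p_j}\Phi)(x)=\int P(x,x+z)\,\big[b_j(x+z)-b_j(x)\big]\,M_{p_j}\Phi(x+z)\,dz.\tag{4.13}$$
This family is negligible by (4.12). By (4.11), so is
$$b_jM_{p_j}\Phi-b_{j+J}M_{p_{j+J}}\Phi.$$

For unit vectors $q,q'$ and scalars $b,b'$, we have
$$\big||b|-|b'|\big|\le|bq-b'q'|,\qquad|b|\min_{|\zeta|=1}|q-\zeta q'|\le2|bq-b'q'|.$$
Replacing the values of $\Phi$ by unit vectors introduces a negligible error, because $\|b_j\|_\infty\le Ct^2$ and $\|n-1\|$ is exponentially small. Thus
$$|b_j|-|b_{j+J}|\quad\text{and}\quad|b_j|\,d(\cdot-p_j,\,\cdot-p_{j+J})\quad\text{are negligible.}\tag{4.14}$$

*Step 4: the amplitudes vary slowly.* Let $z_j$ be perpendicular to $p_j$, with $|z_j|\le C_kR$. The identity
$$2(y-p_j)\cdot p_j=u(y)/\pi-|y-p_j|^2$$
gives $|(y-p_j)\wedge z_j|\le C_k(|u|+s^2)$ on the support of $\chi_j$. By Parseval's identity and (4.10), the family $b_j(\cdot+z_j)-b_j$ is negligible.

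By (4.14), the moduli $|b_j|$ are also almost invariant under such translations perpendicular to $p_{j+J}$. The two directions make an angle $\pi/3$. Hence
$$|b_j(\cdot+z_j)|-|b_j|$$
is negligible, uniformly over all choices of $z_j$ with $|z_j|\le(k+1)R$.

Fix $|z|\le kR$, and translate the second family in (4.14) by $z+p_j$. Since $p_j-p_{j+J}=p_{j-J}$, the family $|b_j|\,d(\cdot+z,\cdot+z+p_{j-J})$ is negligible. By the first part of (4.14), the same holds with $\omega^ip_j$ in place of $p_{j-J}$, for every $i$. Summing over $i$ and averaging over $z$, we obtain
$$\sum_j\|b_j\,\delta\|^2\le C_ks^2.\tag{4.15}$$

*Step 5: removal of the weights.* Consecutive points $p_j$ are at distance of order $s$ on the circle. Hence, for every $q\in\mathbb R^2$,
$$\sum_je^{-\pi|q-p_j|^2}\le\frac Cs\,e^{-\pi(|q|-R)^2/2}.$$
By (2.5) and the bound on discs in Lemma 4.2,
$$\sum_j\|F_{p_j-z}\|^2\le C/s\qquad\text{for every }z.\tag{4.16}$$

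Divide the indices into six blocks of $J$ consecutive ones. For one block $\mathcal J$, the admissible function $H=\sum_{j\in\mathcal J}\chi_j$ satisfies
$$\sum HS\ge\tfrac16\Big(m-\sum_j\nu_j\Big)\ge1-Cs^2.$$
Lemma 4.6 gives $\|\Phi-\sum_{j\in\mathcal J}U_{\chi_j}\Phi\|\le Cs$.

Take the scalar product of (4.13) with $\Phi(x)$, and note that
$$\big|\overline{\Phi(x)}\cdot M_{p_j}\Phi(x+z)\big|=|F_{p_j-z}(x)|.$$
Using (4.12), (4.16) and the Cauchy–Schwarz inequality, we find
$$\Big\|n-\sum_{j\in\mathcal J}b_jF_{p_j}\Big\|_{L^1}\le Cs+C\int e^{-\pi|z|^2/2}\,s|z|\,s^{-1/2}\,dz\le C\sqrt s .$$
Since $\delta$ is bounded and $\|n-1\|$ is exponentially small, (4.15) and (4.16) now give
$$\langle\delta\rangle\le C\sqrt s+\Big(\sum_j\|b_j\delta\|^2\Big)^{1/2}\Big(\sum_j\|F_{p_j}\|^2\Big)^{1/2}\le C_k\sqrt s\le C_kr^{-1/14}.$$
This completes the proof. □

## Conclusions

For a homogeneous rotating condensate in two dimensions, the quadratic SDP relaxation is approached exponentially fast in the rank, at a rate set by the triangular lattice. In the LLL we obtained the sharp value and all densities attaining it, at every rank. For the full energy we obtained the sharp large-rank value and local triangular order, uniformly in the coupling.

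We have not proved that minimizers of the full energy are exactly periodic at a fixed rank, or that their orientation is the same across an arbitrarily large torus. Trapped condensates are also not treated.
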